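# Closed-Form Propagation of Gaussian Uncertainty – An Abel–Ruffini Theorem for Piecewise Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for propagating Gaussian uncertainty through ReLU networks are known for one hidden layer, while deeper networks are treated approximately. We determine when an exact formula exists. Our closed forms allow arbitrary finite nesting of elementary functions, normal distribution functions of dimension at most $k$, and solutions of linear differential equations of order at most $k+1$ with rational coefficients. They also allow solving nonsingular equations in these functions. For every piecewise linear network and generic Gaussian input, we show that the output mean, as a function of a shift of the input, has such a closed form if and only if $k$ is at least a geometric rank of the network. Analogous criteria hold for class probabilities and scalar output densities. In particular, for generic input the error function suffices for the mean exactly when the network can be rewritten with one hidden layer, and no fixed $k$ suffices for all networks with two. We also prove, without any genericity assumption, that a continuous piecewise linear network maps a nondegenerate Gaussian to a finite Gaussian mixture only if it is affine.

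## Introduction

When the input of a neural network (NN) is uncertain, a decision should rest on the probability distribution (PD) of the output. Formulas for this PD, or for its mean and its class probabilities, are attractive because they need neither samples nor a grid. For Gaussian input and one hidden ReLU layer, the mean and variance are given by the univariate and bivariate normal distribution functions (e.g., Thompson and McCrory 2026). For deeper NNs, such formulas are commonly applied layer by layer, as if the neurons were Gaussian or independent.

Krapf et al. (2024) argue that these methods are not exact. They express the true probability density function (PDF) of the output as a sum of integrals over slices of linear regions, and they evaluate it on a grid. Their negative results concern one particular simplification, namely independence in a linear layer. It remains conceivable that a more ingenious formula, perhaps with a few additional special functions, is exact at every depth. This leads to the following question:

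*For which NNs can Gaussian uncertainty be propagated exactly in closed form?*

We answer this question for NNs with continuous piecewise linear activation functions. Write $\Phi_k$ for the $k$-variate normal distribution function. Our contributions are the following:

- First, we give a unique normal form for the propagated quantities and prove that elaborate formulas never help. If such a quantity has any closed form of level $k$ (Definition 2), then it is already a polynomial in $\Phi_1,\dots,\Phi_k$ at affine arguments, with elementary coefficients (Theorems 1 and 2).
- Second, we determine the exact level for every NN and generic Gaussian input, including Gaussian kernel density estimates (Theorem 3). A NN with $m$ inputs, two hidden layers and $m+1$ hidden neurons already requires level $m$. A special case is that $\Phi_{k+1}$ has no closed form in $\Phi_1,\dots,\Phi_k$.
- Third, we show for nondegenerate Gaussian input and at every depth that a neuron is Gaussian only if it is an affine function of the input. Two neurons are independent only if their gradients are orthogonal, with respect to the input covariance, on every linear region (Theorem 4).

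## Related Work

Earlier work falls into two groups: formulas for uncertainty propagation, and the theory of integration in finite terms.

In the first group, Frey and Hinton (1999) give the moments of a rectified Gaussian, and Gast and Roth (2018) apply such formulas layer by layer. Bibi, Alfadly, and Ghanem (2018), Wright, Nakahira, and Moura (2024), and Thompson and McCrory (2026) treat second moments after one nonlinear layer. Zhang and Shin (2021) use Gaussian mixtures, and Wu et al. (2026) obtain accurate approximations for wide random NNs. Gaussian probabilities of polyhedra can be reduced to lower-dimensional or nested integrals (Plackett 1954; Miwa, Hayter, and Kuriki 2003), and orthant probabilities satisfy a linear differential system (Koyama and Takemura 2015). We use both ideas. None of these works excludes simpler formulas.

The second group starts with Liouville's theorem, which implies that the error function is not elementary (cf. Rosenlicht 1972). Singer, Saunders, and Caviness (1985) and Cherry (1985) extend this theory to formulas containing error functions. Our quantities are iterated integrals of elementary functions, so their differential Galois groups are solvable and the usual obstruction is absent. We use the nilpotency class instead. Our argument adapts the method of invariant differentials of Ax (1971) and Rosenlicht (1976). Blázquez-Sanz et al. (2021) develop a noncommutative version of this method for flat connections. The independence argument for iterated integrals follows Chen (1977) and Deneufchâtel et al. (2011).

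Our rank is the degree of Varchenko and Gelfand (1987) for functions on hyperplane arrangements. Koutschan, Ponomarchuk, and Schicho (2024) study a related invariant of piecewise linear functions. The closest result to Theorem 4 is due to Kivva et al. (2022), who prove affine identifiability of piecewise affine models with Gaussian mixture priors under an injectivity assumption. Theorem 4 needs no injectivity and applies to a single neuron. To our knowledge, Theorems 2–4 are new.

## Uncertainty Propagation in Closed Form

Throughout, a NN is a continuous map $f:\mathbb R^m\to\mathbb R^d$ that is affine on each of finitely many full-dimensional polyhedra covering $\mathbb R^m$, its linear regions. Input covariances are positive definite. We write $\varphi$ for the standard normal PDF and $\Phi_k(x;\Sigma)$ for the distribution function of $N(0,\Sigma)$ on $\mathbb R^k$.

We first specify what counts as a formula.

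**Definition 1 (Special matrix).** *Let $U\subset\mathbb C^p$ be a domain. A holomorphic map $Y:U\to GL_r(\mathbb C)$ is a special matrix if the entries of every $\Omega_i=(\partial_iY)Y^{-1}$ are rational functions whose denominators have no zero in $U$. It has level at most $k$ if one of the following holds:*

*(I) $r\le k+1$.*

*(II) The indices can be given heights in $\{0,\dots,k\}$ such that $Y_{\alpha\beta}=0$ unless $\alpha=\beta$ or $\alpha$ has smaller height than $\beta$.*

By taking Wronskian matrices, type (I) covers all solutions of homogeneous linear differential equations of order at most $k+1$ with rational coefficients, away from singular points. Thus level 1 includes exp, log, the error function, and the Airy, Bessel and Gauss hypergeometric functions with fixed parameters. Type (II) covers $\Phi_k(x;\Sigma)$ as a function of both $x$ and $\Sigma$ (Lemma 2, Appendix A).

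**Definition 2 (Closed form).** *Let $k\ge1$. Let $z=(z_1,\dots,z_M)$ be complex-valued analytic functions of $t$ on an open interval that solve $M$ equations $P_i(t,z)=0$. Each $P_i$ is a complex polynomial in $t$, $z$, and the entries of finitely many special matrices of level at most $k$, evaluated at some of the $z_j$. Suppose that $\partial P/\partial z$ is invertible along the solution. The field generated over $\mathbb C$ by $t$, $z$, and all these entries is a closed-form field of level $k$. A function has a closed form of level $k$ if, on some interval, it belongs to such a field.*

An explicit formula is a triangular system of this kind, with one equation per intermediate result. Division, roots, and inverse functions such as the normal quantile are included. Finitely many case distinctions are included as well, since one interval suffices. In particular, layer-wise moment matching with $\Phi_1$ and $\Phi_2$ has level 2 at every depth. By implicit differentiation, closed-form fields are closed under $D=\mathrm d/\mathrm dt$.

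Next we define the geometric invariant that will determine the level.

**Definition 3 (Jumps and rank).** *A step function on an affine subspace $A\subset\mathbb R^m$ is a real- or vector-valued function $u$ that is constant on the open cells of a finite hyperplane arrangement in $A$. Null sets are ignored. For a hyperplane $B$ of $A$ with a chosen positive side, the jump $J_Bu(x)=u(x+)-u(x-)$ is a step function on $B$. A flag of length $j$ is a chain $A=A_0\supset\dots\supset A_j$ in which each member is a hyperplane of the previous one. Its iterated jump is $J_{A_j}\cdots J_{A_1}u$. The rank of $u$ is the largest length of a flag with nonzero iterated jump. Constants have rank 0.*

Only finitely many flags have nonzero iterated jump. If $u$ has rank at most $n$, its iterated jumps of length $n$ have no jumps themselves and are therefore constants.

**Lemma 1.** *A step function has rank at most $n$ if and only if it is a linear combination of indicators of intersections of at most $n$ half-spaces with linearly independent normals.*

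This is essentially due to Varchenko and Gelfand (1987). Appendix A contains a short proof.

**Definition 4 (Nested integrals).** *A letter is the PDF of a nondegenerate normal distribution on $\mathbb R$. For words $w$ in these letters, set*

$$I_\emptyset=1,\qquad I_{wa}(t)=\int_{-\infty}^t a(s)I_w(s)\,\mathrm ds .$$

*Let $Q$ be the space of real polynomials of degree at most two without constant term. Let $\mathcal E$ be the field generated by $\mathbb C(t)$ and all $e^q$ with $q\in Q$.*

If $w=a_1\cdots a_n$ and $T_1,\dots,T_n$ are independent with PDFs $a_1,\dots,a_n$, then

$$I_w(t)=\mathbb P(T_1\le\dots\le T_n\le t).\tag{1}$$

Hence $I_w$ is a function $\Phi_n$ with constant covariance and arguments affine in $t$.

Fix $\mu,v\in\mathbb R^m$ and a covariance $\Sigma$, and measure distances with the inner product $x^\top\Sigma^{-1}x'$. For a step function $u$ on $A$, let $F_{A,u}(t)$ be the expectation of $u$ under $N(\mu+tv,\Sigma)$ conditioned on $A$. For a hyperplane $B$ of $A$, let $h_{A,B}(x)$ be the signed distance from $B$ of the orthogonal projection of $x$ onto $A$. The function $h(t)=h_{A,B}(\mu+tv)$ is affine. If its slope $h'$ is nonzero, we obtain the letter

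$$a_{A,B}(t)=|h'|\,\varphi(h(t)).$$

The *word of a flag* of length $n$ is $a_{A_{n-1},A_n}\cdots a_{A_0,A_1}$. It is defined when all $n$ slopes are nonzero.

**Theorem 1 (Normal form).**

*(a) The functions $I_w$ are linearly independent over $\mathcal E$.*

*(b) Let $u$ be a real step function on $A$ of rank at most $n$. Then $F_{A,u}$ is a linear combination, with constant coefficients, of functions $I_w$ with $|w|\le n$. Its part of length $n$ is the sum of the terms $\pm J\cdot I_w$ over all flags of length $n$ whose word $w$ is defined, where $J$ is the iterated jump of the flag.*

*Proof.* Part (a) is proved in Appendix B. For (b), change coordinates so that $\Sigma$ is the identity. The distributional gradient of $u$ is the sum, over hyperplanes $B$, of $J_Bu$ times the unit normal times surface measure on $B$. On $B$, the Gaussian PDF of $A$ factors into $\varphi(h(t))$ and the Gaussian PDF of $B$. Therefore

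$$F_{A,u}'=\sum_B h'\varphi(h)\,F_{B,J_Bu}=\sum_{B:\,h'\ne0}\pm\,a_{A,B}\,F_{B,J_Bu}.$$

For $n=0$, the function $u$ is constant and the claim is clear. For $n\ge1$, each $J_Bu$ has rank at most $n-1$. Since $I_{wa}$ is a primitive of $aI_w$, the claim follows by induction. □

By Theorem 1(a), each letter $a$ defines an $\mathcal E$-linear operator $\delta_a$ on the span of the $I_w$. It sends $I_{aw}$ to $I_w$, and it sends $I_w$ to 0 if $w$ does not begin with $a$. These operators decide whether a formula exists.

**Theorem 2 (Reduction of closed forms).** *Let $k\ge1$ and let $F=\sum_wc_wI_w$ be a finite sum with $c_w\in\mathcal E$. The following are equivalent:*

1. *$F$ has a closed form of level $k$.*
2. *Every iterated commutator of more than $k$ operators $\delta_a$ annihilates $F$.*
3. *$F$ is a polynomial over $\mathcal E$ in functions $I_w$ with $|w|\le k$.*

The proof is given in Appendix C. Its main step extends the $\delta_a$ to infinitesimal symmetries of an arbitrary formula for $F$. These symmetries act on each special function in the formula through constant matrices. As a result, nesting special functions does not increase the nilpotency class.

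**Corollary 1.** *Suppose that the longest words in $F$ have length $n$. Suppose also that one of them has distinct letters and that none of its other rearrangements occurs in $F$. Then, for $k\ge1$, $F$ has a closed form of level $k$ if and only if $k\ge n$.*

*Proof.* Let $w=a_1\cdots a_n$ be this word. The commutator $[\delta_{a_n},[\dots,[\delta_{a_2},\delta_{a_1}]]]$ equals $\delta_{a_n}\cdots\delta_{a_1}$ plus signed products in other orders. It therefore maps $F$ to $c_w\neq0$, which excludes $k<n$. For $k\ge n$, statement 3 of Theorem 2 holds. □

We now apply this to NNs. Let $f$ be a scalar NN. Fix a hyperplane arrangement on whose cells $f$ is affine, and let $f_1,\dots,f_L$ be the distinct nonconstant affine pieces. Call $y\in\mathbb R$ *regular* if it is not the value of a constant piece and the hyperplanes $B_l=\{f_l=y\}$ are distinct and do not belong to the arrangement. All but finitely many $y$ are regular.

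**Theorem 3 (Exact level of propagation).** *Let $X\sim\sum_{j=1}^r\pi_jN(\mu_j,\Sigma)$ with fixed weights $\pi_j>0$, and let $f$ be a scalar NN. Let $F$ and $n$ be one of the following:*

- *(Probability) $F(t)=\mathbb P(X+tv\in S)$ for a finite union $S$ of polyhedra, such as a decision region, and $n=\operatorname{rank}\mathbf 1_S$.*
- *(Mean) $F(t)=\mathbb E f(X+tv)$ and $n=\operatorname{rank}\nabla f$.*
- *(Density) $F(t)$ is the PDF of $f(X+tv)$ at a regular value $y$ in the range of $f$, and $n=\operatorname{rank}\mathbf 1_{\{f\le y\}}-1$.*

*(a) For all parameters, $F$ is given by a finite formula in arithmetic operations, square roots, exp, and $\Phi_1,\dots,\Phi_n$.*

*(b) For all $(\mu_1,\dots,\mu_r,v,\Sigma)$ outside a proper algebraic subset, $F$ has no closed form of level $k$ for any $1\le k<n$.*

We call parameters outside this subset *generic*.

*Proof.* (a) By linearity we may take $r=1$ and absorb $tv$ into $\mu$. For a set $C=\{Mx\le c\}$ defined by $i$ independent rows,

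$$\mathbb P(X\in C)=\Phi_i(c-M\mu;M\Sigma M^\top),\qquad \mathbb E[X\mathbf 1_C(X)]=(\mu+\Sigma\nabla_\mu)\,\mathbb P(X\in C).$$

Each partial derivative of $\Phi_i$ is a normal PDF times a function $\Phi_{i-1}$. Lemma 1 now settles the probability.

For the mean, write $f(x)=\nabla f(x)^\top x+b(x)$ with a step function $b$. By continuity, $J_B\nabla f$ annihilates the directions of $B$, and $J_Bb=-(J_B\nabla f)^\top x_0$ for any fixed $x_0\in B$. Hence $\operatorname{rank}b\le n$, and Lemma 1 applies to both $\nabla f$ and $b$.

For the density, let $u_l$ be the indicator on $B_l$ of the cells where $f=f_l$. Conditioning on $f_l(X+tv)=y$ gives the Gaussian case of the propagation formula of Krapf et al. (2024):

$$F(t)=\sum_l\frac{\varphi\big(h_{\mathbb R^m,B_l}(\mu+tv)\big)}{(\nabla f_l^\top\Sigma\nabla f_l)^{1/2}}\;F_{B_l,u_l}(t).\tag{2}$$

Since $y$ is regular, $\mathbf 1_{\{f\le y\}}$ has jump $\pm u_l$ across $B_l$ and no other jumps. Thus $\max_l\operatorname{rank}u_l=n$, and Lemma 1 applies on each $B_l$.

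(b) Assume $n\ge2$. Take a finite arrangement containing all hyperplanes involved. Consider the finitely many pairs $(A,B)$ of intersections of its hyperplanes, including $\mathbb R^m$, in which $B$ is a hyperplane of $A$. Each

$$h_{A,B}(x)^2=\operatorname{dist}(x,B)^2-\operatorname{dist}(x,A)^2$$

is a rational function of $(x,\Sigma)$.

Distinct pairs give distinct rational functions. Indeed, the zero set of $h_{A,B}$ is $B+A^\perp$. As $\Sigma$ varies, $A^\perp$ runs through all complements of the direction space of $A$. Hence the zero set runs through all hyperplanes of $\mathbb R^m$ that contain $B$ but not $A$. This family determines $B$ as its intersection. It then determines $A$ as the intersection of the remaining hyperplanes through $B$, where an empty intersection is $\mathbb R^m$.

Outside a proper algebraic subset, the numbers $h_{A,B}(\mu_j)^2$ are therefore distinct for distinct triples $(j,A,B)$, and all slopes in direction $v$ are nonzero. A letter $|h'|\varphi(h)$ determines $h$ up to sign, so distinct triples give distinct letters. Consequently, the word of each flag has distinct letters, and its set of letters determines both the flag and the mixture component.

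For the probability and the density, Theorem 1(b) and Eq. 2 now show that $F$ satisfies the hypothesis of Corollary 1. For the mean, require in addition that $J^\top v\ne0$ for one nonzero iterated jump $J$ of $\nabla f$ of length $n$. Then $u=\nabla f^\top v$ has rank $n$, and Corollary 1 applies to $F'(t)=\mathbb E\,u(X+tv)$. A closed form of $F$ would give one of $F'$ of the same level. □

Some genericity is necessary, since the probability of an orthant under diagonal covariance is a product of functions $\Phi_1$. Theorems 1 and 2 need no genericity and can be applied to such inputs directly.

## Evaluation

We evaluate the criterion on concrete architectures. The first consequence is that the known formula for the mean has reached its natural limit.

**Corollary 2 (One hidden layer).** *For generic input, the mean of a scalar NN $f$ has a closed form of level 1 if and only if $f$ is computed by a ReLU NN with one hidden layer.*

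*Proof.* By Theorem 3, the condition is $\operatorname{rank}\nabla f\le1$. This holds for one hidden layer. Conversely, if it holds, each jump $J_B\nabla f$ is constant, and by continuity it is normal to $B$. Subtracting one multiple of a ReLU neuron for each $B$ leaves an affine function $\ell=\operatorname{ReLU}(\ell)-\operatorname{ReLU}(-\ell)$. □

Large rank arises as soon as a neuron switches at the same point as several of its inputs.

**Corollary 3 (Deeper NNs).** *Suppose that near some point*

$$f=g+c_0\operatorname{ReLU}\Big(\ell_0+\sum_{i=1}^jc_i\operatorname{ReLU}(\ell_i)\Big),$$

*where all $c_i\ne0$, the affine functions $\ell_0,\dots,\ell_j$ vanish at the point and have independent gradients, and $g$ is piecewise linear with kinks only on the hyperplanes $\{\ell_i=0\}$, $i\ge1$. Then for generic input the mean has no closed form of level $k$ with $1\le k\le j$.*

*Proof.* Let $B=\{\ell_0+\sum_{i\ge1}c_i\ell_i=0\}$. Near the point, $J_B\nabla f$ is a nonzero constant times $\mathbf 1_{\{\ell_1,\dots,\ell_j>0\}}$, because all other kinks lie in hyperplanes different from $B$. Its successive jumps across $\ell_1=0,\dots,\ell_j=0$ are nonzero. Hence $\operatorname{rank}\nabla f\ge j+1$. □

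For $f(x)=\operatorname{ReLU}(1-\sum_{i=1}^m\operatorname{ReLU}(x_i))$, this applies at $(0,\dots,0,1)$ with $j=m-1$. Every special matrix has some finite level. Therefore **no finite library of special functions in the sense of Definition 1 expresses the means of all ReLU NNs with two hidden layers.**

For the output PDF, the obstruction already occurs with one hidden layer and standard Gaussian input.

**Corollary 4 (An explicit PDF).** *Let $X$ be standard Gaussian on $\mathbb R^m$, $m\ge2$. The PDF of $\sum_i\operatorname{ReLU}(X_i)$, as a function of $y>0$, has a closed form of level $k\ge 1$ if and only if $k\ge m-1$.*

*Proof.* Let $p_j$ be the $j$-fold convolution of $\varphi\mathbf 1_{(0,\infty)}$. The PDF equals $\sum_{j=1}^m\binom mj2^{j-m}p_j$. As a distribution, $p_1'+yp_1$ is $\varphi(0)$ times the point mass at 0. For $j\ge2$ we have $p_j'=p_1'*p_{j-1}$ and $yp_j=j\,(yp_1)*p_{j-1}$, so $p_j'+(y/j)p_j=\varphi(0)p_{j-1}$. Thus, for $y>0$, the functions $r_j=e^{y^2/(2j)}p_j$ satisfy

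$$r_1=\varphi(0),\qquad r_j'=\varphi(0)\,e^{-y^2/(2j(j-1))}\,r_{j-1}.$$

This recursion goes back to Godwin (1945). Let $a_j$ be the PDF of $N(0,j(j-1))$. Then $r_j$ is a positive multiple of $I_{a_2\cdots a_j}$ plus shorter words. The only longest word in the PDF is $a_2\cdots a_m$, and Corollary 1 applies. □

Table 1 collects these examples. The third row uses the flag from Corollary 3. In the fourth row, each partial derivative is the indicator of an intersection of $m-1$ half-spaces with independent normals. Thus the formula of Clark (1961) for the mean of the maximum of two Gaussians has no analogue of level below 3 for $2\times2$ max-pooling.

| NN | Quantity | Input | Required level |
|---|---|---|---|
| Any NN with one hidden ReLU layer | Mean | Any Gaussian | $1$ |
| $\operatorname{ReLU}(1-\sum_i\operatorname{ReLU}(x_i))$ | Mean | Generic | $m$ |
| $\sum_i\operatorname{ReLU}(x_i)$ | $\mathbb P(f\le1)$ | Generic | $m$ |
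| $\max(x_1,\dots,x_m)$ | Mean | Generic | $m-1$ |
| $\sum_i\operatorname{ReLU}(x_i)$ | PDF as a function of $y$ | Standard | $m-1$ |

Table 1: Smallest level $k\ge1$ of a closed form, for $m\ge2$ inputs

Finally, the normal form shows when the two usual simplifying assumptions can be exact. The following theorem is proved in Appendix D. It applies to hidden neurons by regarding them as outputs.

**Theorem 4 (Gaussianity and independence).** *Let $f:\mathbb R^m\to\mathbb R^d$ be a NN, and let $X$ be a finite mixture of Gaussians with a common positive definite covariance $\Sigma$. Gaussians in the output may be degenerate.*

*(a) If $X$ is a single Gaussian and $f(X)$ is a finite Gaussian mixture, then $f$ is affine.*

*(b) If $f(X)$ is Gaussian, then $f$ is affine.*

*(c) If two coordinates $f^{(1)}(X)$ and $f^{(2)}(X)$ are independent, then $(\nabla f^{(1)})^\top\Sigma\,\nabla f^{(2)}=0$ on every linear region.*

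## Discussion and Conclusion

For generic Gaussian input, the special functions needed for exact propagation are determined by how the boundaries of the linear regions meet. A formula in $\Phi_1,\dots,\Phi_n$ always exists, where $n$ is the number in Theorem 3, and no nesting of functions of lower level can replace it. Since $n$ can equal the input dimension with only two hidden layers, no layer-wise scheme built from a fixed finite library of such functions is exact for all NNs. This gives a rigorous reason for the use of numerical integration, as in Krapf et al. (2024).

The results have limits. They concern formulas for functions, so they say nothing about the arithmetic nature of a single probability. They give no lower bound on approximation error or running time. Definition 2 does not admit arbitrary infinite series or functions such as the gamma function, and smooth activation functions are not covered. We also do not know whether Theorem 4(a) extends to mixture inputs.

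## Appendix

### Appendix A: Rank and Normal Distribution Functions

*Proof of Lemma 1.* A jump of a product of $j$ half-space indicators is zero or, up to sign, a product of at most $j-1$ half-space indicators. This proves one direction.

For the other, we use induction on $n$, the case $n=0$ being clear. Choose a direction $e$ in $A$ that is parallel to no hyperplane of the arrangement. Let $B^+$ be the side of $B$ into which $e$ points, and let $\rho_B$ be the projection onto $B$ along $e$. All lines in direction $e$ start in the same cell, where $u$ has some value $u_0$. Adding up the jumps along such a line gives, almost everywhere,

$$u=u_0+\sum_B\mathbf 1_{B^+}\cdot(J_Bu)\circ\rho_B .$$

Apply the induction hypothesis to each $J_Bu$. The half-spaces pulled back by $\rho_B$ are invariant along $e$, whereas $B^+$ is not. Hence the normals remain independent. □

**Lemma 2.** *$\Phi_k(x;\Sigma)$ is an entry of a special matrix of level at most $k$, defined on a complex neighborhood of the set of real $x$ and positive definite $\Sigma$.*

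*Proof.* We use a version of the system of Koyama and Takemura (2015). For $T\subset\{1,\dots,k\}$, let $G_T(x;\Sigma)$ be the marginal distribution function of the coordinates in $T$, with $G_\emptyset=1$. These functions are real analytic. Put $Y_{S,T}=\partial_SG_T$, where $\partial_S=\prod_{i\in S}\partial_{x_i}$. This entry vanishes unless $S\subset T$, and the diagonal entries are positive. So $Y$ is invertible and has the pattern (II) with heights $|S|$.

For $i\in S$ we claim

$$\Big(x_i+\sum_j\Sigma_{ij}\partial_{x_j}\Big)Y_{S,T}=0 .$$

This is trivial if $S\not\subset T$. If $S\subset T$, the operator annihilates the marginal PDF on $T$. It also commutes with translations in the coordinates $T\setminus S$, and $Y_{S,T}$ is an integral of such translates of that PDF.

For $j\notin S$ we have $\partial_{x_j}Y_{S,T}=Y_{S\cup\{j\},T}$. Inverting the principal submatrix $\Sigma_S$ therefore expresses every $\partial_{x_i}Y_{S,T}$ linearly in the entries of column $T$. The coefficients are rational and independent of $T$, and their denominators are principal minors. The derivatives in $\Sigma$ follow from the heat equations $\partial_{\Sigma_{ij}}Y=\partial_{x_i}\partial_{x_j}Y$ for $i<j$ and $\partial_{\Sigma_{ii}}Y=\frac12\partial_{x_i}^2Y$. □

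### Appendix B: Independence of Nested Integrals

The functions $e^q$, $q\in Q$, are linearly independent over $\mathbb C(t)$, as their growth at $+\infty$ shows. Every linear map $\lambda:Q\to\mathbb R$ therefore defines a derivation $\tau_\lambda$ of $\mathcal E$ that vanishes on $\mathbb C(t)$ and satisfies $\tau_\lambda e^q=\lambda(q)e^q$. It commutes with $D$. Each letter $a$ is a constant multiple of some $e^{q_a}$, and distinct letters have distinct $q_a$.

*Proof of Theorem 1(a).* We first show that no nontrivial linear combination of distinct letters with constant coefficients has a primitive in $\mathcal E$. Suppose that $g'=\sum_{i=1}^l\gamma_ia_i$ with $g\in\mathcal E$ and $\gamma_1\ne0$. Choose $\lambda$ with distinct values on the $q_{a_i}$, and apply $\prod_{i>1}(\tau_\lambda-\lambda(q_{a_i}))$. This yields a primitive in $\mathcal E$ of a nonzero multiple of $a_1$. That is impossible, because the error function is not elementary (Rosenlicht 1972).

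Now suppose that there is a nontrivial relation $\sum_wc_wI_w=0$ over $\mathcal E$. Choose one whose maximal word length $n$ is smallest and, subject to this, with the fewest words of length $n$. Then $n\ge1$, and we may assume $c_{w_0a}=1$ for some word $w_0a$ of length $n$. Differentiation gives

$$\sum_w\Big(c_w'+\sum_bc_{wb}\,b\Big)I_w=0,$$

where $b$ runs over the letters. This relation has fewer words of length $n$, so all its coefficients vanish. Hence the $c_w$ with $|w|=n$ are constants, and $c_{w_0}'=-\sum_bc_{w_0b}\,b$. This contradicts the first paragraph. □

By Eq. 1, the product $I_wI_{w'}$ is the sum of the $I_{w''}$ over all shuffles $w''$ of $w$ and $w'$, counted with multiplicity. The $\mathcal E$-span of the $I_w$ is therefore a ring. Let $\lambda(q)$ be the coefficient of $t^2$ in $q$, and put $\lambda_a=\lambda(q_a)<0$. Let $\lambda_w$ be the sum of $\lambda_a$ over the letters of $w$. Define

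$$\tau(cI_w)=(\tau_\lambda c+\lambda_wc)I_w\qquad(c\in\mathcal E).$$

**Lemma 3.** *The operators $\tau$ and $\delta_a$ are derivations of this ring. They vanish on $\mathbb C(t)$, commute with $D$, and satisfy $[\tau,\delta_a]=-\lambda_a\delta_a$.*

*Proof.* The first letter of a shuffle comes from one of the two factors, which gives the Leibniz rule for $\delta_a$. Shuffling preserves the multiset of letters, which gives it for $\tau$. The commutators are derivations, so it suffices to check them on $\mathcal E$ and on each $I_w$. There they follow from the definitions and from $DI_{wb}=bI_w$. □

### Appendix C: Symmetries of Closed Forms

Let $K$ be a closed-form field of any level. Let $\hat Y=Y(x)\in GL_r(K)$ be one of its special matrices, evaluated at its arguments $x_i\in K$. For a $\mathbb C$-linear derivation $\eta$ of $K$, put $\Omega(\eta)=\sum_i\Omega_i(x)\,\eta x_i$, and define the matrix $\theta(\eta)$ by

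$$\eta\hat Y=\Omega(\eta)\hat Y+\hat Y\theta(\eta).\tag{3}$$

Thus $\theta(\eta)$ measures the failure of the chain rule for $\eta$. It is $K$-linear in $\eta$, and $\theta(D)=0$.

Equality of the mixed partial derivatives of $Y$ gives $\partial_l\Omega_i-\partial_i\Omega_l=[\Omega_l,\Omega_i]$. Since the $\Omega_i$ are rational, any two derivations $\eta,\zeta$ satisfy

$$\eta\,\Omega(\zeta)-\zeta\,\Omega(\eta)=\Omega([\eta,\zeta])+[\Omega(\eta),\Omega(\zeta)].$$

Applying Eq. 3 twice gives

$$\eta\zeta\hat Y=\big(\eta\,\Omega(\zeta)+\Omega(\zeta)\Omega(\eta)\big)\hat Y+\Omega(\zeta)\hat Y\theta(\eta)+\Omega(\eta)\hat Y\theta(\zeta)+\hat Y\big(\theta(\eta)\theta(\zeta)+\eta\,\theta(\zeta)\big).$$

We exchange $\eta$ and $\zeta$ and subtract. The two middle terms cancel, and we obtain the Maurer–Cartan identity

$$\theta([\eta,\zeta])=[\theta(\eta),\theta(\zeta)]+\eta\,\theta(\zeta)-\zeta\,\theta(\eta).\tag{4}$$

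Write $\theta_1,\dots,\theta_s$ for the maps belonging to the special matrices of $K$. Let $\mathcal D$ be the $K$-vector space of derivations of $K$ that vanish on $\mathbb C(t)$. Define the complex Lie algebra $\mathfrak s=\{\eta\in\mathcal D:[D,\eta]=0\}$.

**Lemma 4.**

*(a) Suppose that a subsystem of the equations and special matrices of $K$ defines a closed-form field $K_0$. If $\eta\in\mathcal D$ and $\theta_j(\eta)=0$ for all special matrices of $K_0$, then $\eta$ vanishes on $K_0$.*

*(b) $\mathfrak s$ is finite-dimensional over $\mathbb C$ and spans $\mathcal D$ over $K$. Each $\theta_j$ restricts to a Lie algebra homomorphism from $\mathfrak s$ to constant matrices.*

*(c) Let $\mathbb C(t)\subset E\subset K$ be a subfield closed under $D$. Every derivation $\delta$ of $E$ that vanishes on $\mathbb C(t)$ and commutes with $D$ extends to an element of $\mathfrak s$.*

*Proof.* (a) By Eq. 3, $\eta$ obeys the chain rule on the special matrices of $K_0$. Applying $\eta$ to the defining equations gives $(\partial P/\partial z)\,\eta z=0$. Hence $\eta z=0$, and then $\eta\hat Y=0$ by Eq. 3.

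(b) By (a) with $K_0=K$, the $K$-linear map $\Theta=(\theta_1,\dots,\theta_s)$ embeds $\mathcal D$ into some $K^N$. For $\eta\in\mathcal D$ we have $[D,\eta]\in\mathcal D$, and Eq. 4 gives

$$\Theta([D,\eta])=D\,\Theta(\eta).$$

So $\eta\in\mathfrak s$ if and only if $\Theta(\eta)\in\mathbb C^N$. In particular, $\mathfrak s$ is finite-dimensional.

The same identity shows that the subspace $\Theta(\mathcal D)$ is closed under entrywise differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the subspace and vanishes in all pivot positions, so it is zero. The basis is therefore constant, and $\mathfrak s$ spans $\mathcal D$. Finally, for $\eta,\zeta\in\mathfrak s$ the last two terms of Eq. 4 vanish, which gives the homomorphism property.

(c) In characteristic zero, $\delta$ extends to a derivation of $K$. By (b), it lies in the $K$-span of the restrictions $\eta|_E:E\to K$ with $\eta\in\mathfrak s$. Choose a basis $\eta_1|_E,\dots,\eta_l|_E$ of this span, with $\eta_i\in\mathfrak s$, and write $\delta=\sum_i\gamma_i\eta_i|_E$ with $\gamma_i\in K$. Then

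$$0=D\delta-\delta D=\sum_i(D\gamma_i)\,\eta_i|_E .$$

Thus all $\gamma_i$ are constants, and $\sum_i\gamma_i\eta_i\in\mathfrak s$ extends $\delta$. □

*Proof of Theorem 2.* Only finitely many letters occur in $F$, and we restrict attention to them. A commutator involving any other letter annihilates $F$ trivially. Let $n\ge1$ bound the lengths of the words in $F$.

**1 implies 2.** Let $F\in K_0$ for a closed-form field $K_0$ of level $k$. Let $E$ be the field generated over $\mathbb C(t)$ by the letters, by finitely many $e^q$ that suffice to express the $c_w$, and by all $I_w$ with $|w|\le n$. Then $F\in E$, and $E$ is preserved by $D$, $\tau$, and every $\delta_a$. By Eq. 1 and Lemma 2, we can append equations and special matrices to those of $K_0$ to obtain a closed-form field $K\supset E$, possibly of higher level. We apply Lemma 4 to $K$.

Let $\mathfrak b$ be the Lie algebra of derivations of $E$ generated by $\tau$ and the $\delta_a$. Commutators of more than $n$ operators $\delta_a$ vanish on the generators of $E$. By Lemma 3, the $\delta_a$ thus generate a nilpotent ideal of codimension at most one, so $\mathfrak b$ is solvable. Since $\lambda_a\ne0$, Lemma 3 also gives $\delta_a\in[\mathfrak b,\mathfrak b]$.

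Let $\mathfrak s'=\{\eta\in\mathfrak s:\eta|_E\in\mathfrak b\}$. By Lemma 4, $\mathfrak s'$ is finite-dimensional and restriction maps it onto $\mathfrak b$. Let $\mathfrak r$ be its solvable radical. The quotient of $\mathfrak b$ by the image of $\mathfrak r$ is solvable and is also a quotient of the semisimple algebra $\mathfrak s'/\mathfrak r$. It is therefore zero. Hence $\mathfrak r$ maps onto $\mathfrak b$, and each $\delta_a$ has an extension $\eta_a\in[\mathfrak r,\mathfrak r]$.

Consider a special matrix of $K_0$, with associated map $\theta_j$. We claim that every product of $k+1$ matrices from $\theta_j([\mathfrak r,\mathfrak r])$ is zero.

- In type (I), Lie's theorem makes the solvable algebra $\theta_j(\mathfrak r)$ upper triangular in a suitable basis. Its commutators are then strictly upper triangular of size at most $k+1$.
- In type (II), the matrices with the prescribed zero pattern form an associative algebra that is closed under inversion. By Eq. 3, it contains every $\theta_j(\eta)$. Commutators in this algebra have zero diagonal, so their nonzero entries lead from a smaller to a larger height. There are only $k+1$ heights.

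Now let $\xi$ be an iterated commutator of more than $k$ of the $\eta_a$. By the claim and Lemma 4(b), $\theta_j(\xi)=0$ for every special matrix of $K_0$. By Lemma 4(a), $\xi F=0$. On $E$, the derivation $\xi$ is the corresponding commutator of the $\delta_a$, which proves 2.

**2 implies 3.** Let $\mathcal T$ be the free associative $\mathbb C$-algebra on the letters, modulo words longer than $n$. Let $\mathcal L$ be the span of the iterated commutators of more than $k$ letters. Since $a\xi=\xi a+[a,\xi]$, the right ideal $\mathcal L\mathcal T$ is a two-sided ideal.

Fix $t$ outside the poles of the $c_w$, and define the linear functional $\Psi(w)=c_w(t)$ on $\mathcal T$. The coefficient of $I_w$ in $\delta_{a_j}\cdots\delta_{a_1}F$ is $c_{a_1\cdots a_jw}$. Reversing all words changes an iterated commutator only by a sign. Hence statement 2 and Theorem 1(a) imply that $\Psi$ vanishes on $\mathcal L\mathcal T$.

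Put $S=\sum_wI_w(t)\,w\in\mathcal T$. By the theorem of Ree (1958), the logarithm of a series with constant term 1 whose coefficients obey the shuffle relations is a sum of Lie elements. Thus $\log S=H+\xi$, where $H$ is the part of degree at most $k$ and $\xi\in\mathcal L$. It follows that

$$F(t)=\Psi(S)=\Psi(\exp H).$$

The coefficients of $H$, and therefore those of $\exp H$, are fixed polynomials with rational coefficients in the $I_w(t)$ with $|w|\le k$. This proves 3.

**3 implies 1.** This follows from Eq. 1 and Lemma 2. □

### Appendix D: Gaussianity and Dependence of Neurons

Let $X$ have components $X_j\sim N(\mu_j,\Sigma)$ with weights $\pi_j>0$. Let $f(x)=W_Rx+b_R$ on the linear region $R$, where the regions have disjoint interiors. Define a finitely supported measure $\Lambda$ by placing, for each $j$ and $R$, the mass $\pi_j\mathbb P(X_j\in R)>0$ on the pair

$$(\nu_{jR},C_R)=(W_R\mu_j+b_R,\;W_R\Sigma W_R^\top).$$

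Thus $\Lambda$ records the Gaussian obtained by linearizing $f$ at a random input.

**Lemma 5.** *The PD of $f(X)$ determines $\Lambda$, even among NNs with different inputs and input dimensions. If $f(X)$ is a finite Gaussian mixture, then $\Lambda$ is its mixing measure.*

*Proof.* For $s\in\mathbb R^d$, completing the square gives

$$\mathbb E\,e^{t\,s^\top f(X)}=\sum_{j,R}\pi_j\exp\!\Big(t\,s^\top\nu_{jR}+\tfrac{t^2}2s^\top C_Rs\Big)\,\mathbb P\big(X_j+t\,\Sigma W_R^\top s\in R\big).$$

By Theorem 1(b), each probability is a combination of the $I_w$ with constant coefficients. A finite Gaussian mixture has an expansion of the same shape, with constants in place of the probabilities.

Given two such expansions of the same PD, choose $s$ so that distinct pairs $(\nu,C)$ give distinct exponents $q\in Q$. By Theorem 1(a), the functions $e^qI_w$ are linearly independent over $\mathbb C$. The total factor multiplying each $e^q$ is therefore the same in both expansions. Its value at $t=0$ is the mass of the corresponding pair. □

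*Proof of Theorem 4.* (a) The variance of a mixture is at least the average variance of its components. By Lemma 5, each output coordinate $g$ thus satisfies

$$\operatorname{Var}g(X)\ge\mathbb E\big[\nabla g(X)^\top\Sigma\,\nabla g(X)\big].$$

The function $g$ is Lipschitz. For such functions, the Gaussian Poincaré inequality states the reverse inequality, with equality only for affine functions (Chen 1982). Hence $g$ is affine.

(b) By Lemma 5, $\Lambda$ is a point mass. So $W_R(\mu_j-\mu_1)=0$ for all $j$ and $R$. Since $f$ is continuous, it is invariant under translation by each $\mu_j-\mu_1$. Thus $f(X)$ has the same PD as $f(X_1)$, and (a) applies.

(c) Let $X'$ be an independent copy of $X$. The NN $(x,x')\mapsto(f^{(1)}(x),f^{(2)}(x'))$ with input $(X,X')$ has the same output PD as $(f^{(1)},f^{(2)})$ with input $X$. All matrices $C_R$ of the former are diagonal. By Lemma 5, so are those of the latter. □

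The hypotheses matter. For standard Gaussian input, the discontinuous function $\operatorname{sign}(x_1)x_2$ has Gaussian output. So does $2x_1x_2/\sqrt{x_1^2+x_2^2}$, which is continuous but not piecewise linear (Shepp 1964).
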